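# Minimax Limits of Covariate-Adjusted Differential Analysis of Gaussian Networks with Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing covariate-adjusted methods for networks assume that the covariates are few or that few of them matter. We determine what a test for a differential edge can achieve without either assumption. We consider Gaussian networks with $p$ nodes and degree at most $s$ whose precision matrices are affine in $q$ covariates and well conditioned on the covariate cube. Main effects are bounded, and the covariate distributions of the two groups overlap but are otherwise arbitrary. With $n$ subjects per group and $\ell=\log(npq)$, the minimax separation, measured through covariate moments, has order $\{s(\ell+\sqrt{s\ell})/n\}^{1/2}$. The bounds match up to constants when $2\le s\le n^{2/5}$, $\ell\le\sqrt n$, and both $p/s^2$ and $q/n$ exceed a fixed power of $npq$. Exponentially many covariates can thus be adjusted for without sparsity in their effects, at the unavoidable cost of a factor $s^{3/4}$, up to logarithms. We also give a polynomial-time test with separation $s\sqrt{\ell/n}$, and a matching low-degree lower bound when, in addition, $s\ell\le\sqrt n$.

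## 1 Introduction

Comparing gene networks across disease groups is a common way to search for disease mechanisms. The comparison can mislead when the groups also differ in characteristics that alter the network. Hudson and Shojaie [1] address this by modeling each edge as a function of covariates and testing whether the function is the same in both groups.

Their method assumes that the number of covariates $q$ is small relative to the sample size $n$. It de-biases a group LASSO estimator, for which the usual squared error bound, $s(q+\log p)/n$, is uninformative once $q\ge n/s$ [2]. This excludes, for instance, adjustment for a panel of genotypes.

In this paper, we ask how far that restriction can be relaxed in the Gaussian case. Our starting point is that the precision matrix must be positive definite at every covariate value. This constraint limits the joint effect of the covariates so strongly that $q$ need enter the rate only through its logarithm. The price is paid in the degree $s$. In the regime described in the abstract, the best possible separation is $s^{3/4}/\sqrt n$ up to logarithms, and we determine the logarithms as well.

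Without covariates, the minimax rate for one edge is $n^{-1/2}+s\log(p)/n$ [3]. Ren et al. [4] obtain optimal tests across a growing number of strata, each containing many subjects. The closest model to ours is that of Zhang and Li [5], who allow high-dimensional covariates but require sparse effects and a constant diagonal. De-biased inference under such sparsity is developed in [6]. Wang and Gao [7] allow a varying diagonal and secure positive definiteness through their parameterization. To our knowledge, the constraint has not previously been used in place of sparsity to obtain a minimax rate. It is known in optimization as the matrix cube condition [8]. Our lower bound combines the use of undetectable common neighbors in [3] with the two-sided submatrix detection problem of Butucea and Ingster [9].

Section 2 gives the model and the main results. Sections 3 and 4 construct tests based on neighborhood selection and score matching. Section 5 describes the least favorable networks, and Section 6 discusses what remains open. Proofs are in the Appendix.

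## 2 Overview of the Framework

### 2.1 Differential Network Analysis with Many Covariates

In each group $g\in\{\mathrm I,\mathrm{II}\}$ we observe $n$ independent copies of $(W^g,X^g)$, and the groups are independent. The covariates $W^g$ have an unknown law $\Pi^g$ on $\mathcal W=[-1,1]^q$. Let $\phi(w)=(1,w_1,\ldots,w_q)^\top$, with entries $\phi_0,\ldots,\phi_q$. The nodes $X^g\in\mathbb R^p$ have conditional density
$$
f^g(x\mid w)\propto\exp\left\{-\tfrac12x^\top\Omega^g(w)x+\theta^g(w)^\top x\right\},\qquad \Omega^g_{j,k}(w)=\langle\phi(w),\alpha^g_{j,k}\rangle ,
$$
where $\theta^g$ is also affine in $w$. This is the Gaussian model of [1] with a linear basis.

We take $n,p\ge2$ and $q,s\ge1$, fix $M\ge2$, and assume the following.

- **(A1)** For every $w\in\mathcal W$, the eigenvalues of $\Omega^g(w)$ lie in $[M^{-1},M]$. The entries of $\theta^g(w)$ and of the mean $\Omega^g(w)^{-1}\theta^g(w)$ lie in $[-M,M]$.
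- **(A2)** For each $j$, at most $s$ of the vectors $\alpha^g_{j,k}$, $k\ne j$, are nonzero.
- **(A3)** $\Pi^{\mathrm I}$ has a density with respect to $\Pi^{\mathrm{II}}$ that is bounded by $M$.

Every covariate may affect every edge that is present, and the covariates may be arbitrarily dependent. It matters that (A1) holds on the whole cube. By convexity, the eigenvalue bounds extend to the cube if they hold at its corners. When some corners cannot occur, (A1) also constrains the model outside the support of the covariates.

We test the null hypothesis of [1] for the pair $(1,2)$,
$$
G^0_{1,2}:\ \alpha^{\mathrm I}_{1,2}=\alpha^{\mathrm{II}}_{1,2}.
$$
With $\Delta=\Omega^{\mathrm I}_{1,2}-\Omega^{\mathrm{II}}_{1,2}$, we measure departures from the null by
$$
\delta=\max_{0\le r\le q}\left|\mathbb E\left[\phi_r(W^{\mathrm I})\Delta(W^{\mathrm I})\right]\right| .
$$
The term $r=0$ is the average edge difference, standardized to the covariates of group I. The other terms capture differences that average to zero. If $\Delta$ is constant, then $\delta=|\Delta|$. The identity
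$$
\max_{w\in\mathcal W}|\langle\phi(w),\alpha\rangle|=\|\alpha\|_1 \tag{1}
$$
gives $\mathbb E[\Delta(W^{\mathrm I})^2]\le2M\delta$, so $\delta$ vanishes only if $\Delta(W^{\mathrm I})=0$ almost surely.

The *risk* of a test at separation $\rho$ is its largest type-I error under $G^0_{1,2}$ plus its largest type-II error under $\delta\ge\rho$, both over (A1)–(A3). The *minimax separation* $\rho^*$ is the infimum of the $\rho$ at which some test has risk at most $1/4$. Tests may depend on $s$ and $M$.

### 2.2 The Minimax Separation

Let
$$
\ell=\log(npq),\qquad \rho_n=\left\{\frac{s(\ell+\sqrt{s\ell})}{n}\right\}^{1/2},\qquad \bar\rho_n=\rho_n+\frac{s^2}{n}.
$$
For a fixed $\kappa>0$, we define the many-covariate regime by
$$
s\ge2,\qquad p\ge s^2e^{\kappa\ell},\qquad q\ge ne^{\kappa\ell},\qquad \ell\le\sqrt n. \tag{R}
$$
For $2\le s\le n^{2/5}$, examples are $p=n$ with $q\approx n^{1.1}$, and $p=q\approx\exp(n^{1/3})$. Throughout, $c$ and $C$ are positive constants that depend only on $M$ and, where (R) is assumed, on $\kappa$.

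**Theorem 1.** *Assume (A1)–(A3). For all $n,p,q,s$, there is a test with risk at most $C/n$ at separation $C\bar\rho_n$. Moreover, $\rho^*\le C\bar\rho_n$.*

**Theorem 2.** *For the class (A1)–(A3):*

*(a) Under (R), $\rho^*\ge c\min(\rho_n,1)$ for all $n\ge n_0(\kappa)$.*

*(b) If $2\le s\le\min(q,n^{2/5})$ and $p\ge2s^2$, then $\rho^*\ge c\min(s\sqrt q/n,\ s^{3/4}/\sqrt n)$.*

When $s\le n^{2/5}$, we have $s^2/n\le\rho_n$. The two theorems therefore give our main result.

**Corollary 1.** *Assume (A1)–(A3) and $2\le s\le n^{2/5}$. Under (R), for all sufficiently large $n$,*
$$
\rho^*\asymp\sqrt{\frac{s\ell}{n}}+\frac{s^{3/4}\ell^{1/4}}{\sqrt n}.
$$
*If (R) is replaced by $p\ge2s^2$ and $q\ge n/\sqrt s$, then $c\,s^{3/4}/\sqrt n\le\rho^*\le Cs^{3/4}\sqrt{\ell/n}$.*

The condition $q\ll n$ is thus unnecessary for consistent testing. It is also insufficient for testing at the parametric rate when $s$ grows, since the whole polynomial cost is already incurred at $q=n/\sqrt s$. Theorem 2(a) further shows that, under (R), some differences of constant size are undetectable once $s\ge n^{2/3}$. Without covariates, an edge is consistently estimable whenever $s\log p=o(n)$.

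### 2.3 The Relationship between Power and Computation

The test in Theorem 1 uses an exhaustive search. To study faster tests, we say that a statistic has *order $D$* if it is a sum of terms that each depend on at most $D$ subjects and are square-integrable under the null. This class includes polynomials of degree $D$ and U-statistics of order $D$.

**Theorem 3.** *For the class (A1)–(A3):*

*(a) For all $n,p,q,s$, a test computed from one linear program and $O(q)$ convex quadratic programs, each of polynomial size, has risk at most $C/n$ at separation $Cs\sqrt{\ell/n}$.*

*(b) Assume (R), $s\ell\le\sqrt n$, $\ell\le D\le\ell^2$ and $n\ge n_0(\kappa)$. There are a null law $\mathbb P_0$ and a mixture $\mathbb P_1$ of alternatives with $\delta\ge cs\ell/\sqrt{nD}$ such that every statistic $F$ of order $D$ satisfies*
$$
|\mathbb E_1F-\mathbb E_0F|\le\tfrac12\operatorname{Var}_0(F)^{1/2}.
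$$

Statistics of order $D\asymp\ell$ are a customary proxy for polynomial-time computation [10, 11]. For these, the two parts match up to constants. Part (b) is evidence of a computational barrier, but it is not a statement about all efficient algorithms.

## 3 Covariate Adjustment Using Neighborhood Selection

### 3.1 Reduction to a Weighted Average

We first balance the covariates, in the manner of [12]. For $\gamma\in[0,M]^n$, let
$$
\hat H^g(\gamma)=\frac1n\sum_{i=1}^n\gamma_i\phi(W_i^g)\phi(W_i^g)^\top .
$$
Set $\gamma^{\mathrm I}=\mathbf 1$, and let $\gamma^{\mathrm{II}}$ minimize the largest absolute entry of $\hat H^{\mathrm{II}}(\gamma)-\hat H^{\mathrm I}(\mathbf 1)$. This is a linear program. We approximate $\delta$ by
$$
\delta_n=\left\|\hat H^{\mathrm I}(\gamma^{\mathrm I})\alpha^{\mathrm I}_{1,2}-\hat H^{\mathrm{II}}(\gamma^{\mathrm{II}})\alpha^{\mathrm{II}}_{1,2}\right\|_\infty .
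$$

Now fix a group and drop its label. For $t\in\{t_+,t_-\}$, where $t_\pm=(e_1\pm e_2)/\sqrt2$, and for weights $\omega\in[0,2M]^n$, define
$$
\tau(w)=t^\top\Omega(w)t,\qquad A_t(\omega)=\frac1n\sum_{i=1}^n\omega_i\tau(W_i).
$$
With $\omega^{(r)}_i=\gamma_i\{1+\phi_r(W_i)\}$, entry $r$ of $\hat H(\gamma)\alpha_{1,2}$ equals
$$
\tfrac12\left\{A_{t_+}(\omega^{(r)})-A_{t_+}(\gamma)-A_{t_-}(\omega^{(r)})+A_{t_-}(\gamma)\right\}. \tag{2}
$$
It therefore suffices to estimate $A_t(\omega)$ for weights that depend only on the covariates. We substitute the estimates in (2) to obtain $\hat\delta$, and we reject when $\hat\delta$ is large.

### 3.2 Candidate Regressions

Let $t_\perp$ be the other member of $\{t_+,t_-\}$. Put $Y=t^\top X$ and $Z=(1,t_\perp^\top X,X_3,\ldots,X_p)^\top$. Then
$$
Y\mid Z,W\sim N\left(\frac{u(W)^\top Z}{\tau(W)},\frac1{\tau(W)}\right),\qquad
u=\left(t^\top\theta,\,-t_\perp^\top\Omega t,\,-e_3^\top\Omega t,\ldots,-e_p^\top\Omega t\right)^\top. \tag{3}
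$$
The function $u$ is affine, is supported on a fixed set $S$ with $|S|\le4s$, and satisfies $\|u(w)\|_2\le2M$. We write $\mathbf Y=\mu+\mathbf e$ for the vector of responses, where $\mu$ contains the conditional means in (3).

Let $K=\lfloor c_1s/\bar\rho_n\rfloor$, with $c_1$ specified in Appendix A. A *candidate* $J$ consists of a set $S'$ of at most $4s$ coordinates of $Z$ and a list $\psi_1,\ldots,\psi_K$. Each $\psi_l$ is a product of entries of $\phi$, and the list contains at most $4M^2K$ factors in total. Repetitions are allowed.

Let $\mathcal V_J$ be the matrix whose $i$th row is
$$
\left(\psi_1(W_i)Z_{i,S'}^\top,\ldots,\psi_K(W_i)Z_{i,S'}^\top\right).
$$
Let $P_J$ be the projection onto the left singular vectors of $\mathcal V_J$ with singular values greater than $\sqrt n$. Its rank is at most $4Ks$. We call $J$ *admissible* if $\max_i(P_J)_{ii}\le1/15$.

Appendix A shows that, with high probability, some admissible candidate has $\|(I-P_J)\mu\|_2^2\le Cns/K$, whatever the value of $q$. This is where (A1) replaces sparsity of the covariate effects.

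### 3.3 Estimation of the Weighted Average

Fitting a candidate can reduce the residual mean square by an amount of order $Ks/n$, which may far exceed $\rho_n$. Because the errors in (3) are heteroscedastic, a degrees-of-freedom correction does not remove this bias. We remove it exactly using a construction of Rao [13]; see also [14].

For admissible $J$ and $h\in[1,2]^n$, let $N_J=I-P_J$ and
$$
Q_J(h)=N_J\operatorname{diag}\left\{(N_J\circ N_J)^{-1}h\right\}N_J,
$$
where $\circ$ is the element-wise product. We estimate $V(h)=n^{-1}\sum_ih_i/\tau(W_i)$ by
$$
\hat V(h)=\min_{J\text{ admissible}}n^{-1}\mathbf Y^\top Q_J(h)\mathbf Y,
$$
taking $\hat V(h)=0$ if no candidate is admissible.

It remains to pass from variances to precisions. Let $h^{r,r'}_i=3/2+\omega_i\phi_r(W_i)\phi_{r'}(W_i)/(4M)$, and let $\hat G$ have entries $4M\{\hat V(h^{r,r'})-\hat V(\tfrac32\mathbf 1)\}$. Our estimator is
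$$
\hat A_t(\omega)=\max_{\|f\|_1\le M}\left\{\frac2n\sum_{i=1}^n\omega_i\langle f,\phi(W_i)\rangle-f^\top\hat Gf\right\}. \tag{4}
$$

## 4 Covariate Adjustment Using Score Matching

For a faster estimator, we apply score matching [15] in the single direction $t$. Let $\bar X=(1,X^\top)^\top$ and $\bar t=(0,t^\top)^\top$. For $\Gamma\in\mathbb R^{(p+1)\times(q+1)}$, define
$$
L(\Gamma)=\frac1n\sum_{i=1}^n\omega_i\left[2\bar t^\top\Gamma\phi(W_i)-\{\bar X_i^\top\Gamma\phi(W_i)\}^2\right],\qquad
\tilde A_t(\omega)=\max_{\|\Gamma\|_1\le10Ms}L(\Gamma), \tag{5}
$$
where $\|\Gamma\|_1$ is the sum of the absolute entries. The estimator is the optimal value of a concave quadratic maximization. It requires neither a de-biasing step nor a compatibility condition. Substituting it in (2) gives the test in Theorem 3(a).

## 5 Least Favorable Networks

For all lower bounds, the covariates are uniform on $\{-1,1\}^q$ in both groups and the main effects are zero. Group II has $\Omega^{\mathrm{II}}=I$. Under $\mathbb P_0$, so does group I.

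Let $s_0=s-1$ and $t=t_+$, and take an integer $K$ with $s\le K\le q$. Independently and uniformly, choose $s_0$ nodes $S\subset\{3,\ldots,p\}$ and $K$ covariates $R\subset\{1,\ldots,q\}$. Let $B\in\mathbb R^{p\times q}$ have independent entries uniform on $\{-b,b\}$ in $S\times R$, and zeros elsewhere. With $\varepsilon=s_0Kb^2$, set
$$
\Omega^{\mathrm I}(w)=I+\varepsilon tt^\top-(Bw)t^\top-t(Bw)^\top. \tag{6}
$$
This network has degree $s$, and $\Delta\equiv\varepsilon/2$. Its diagonal does not depend on $w$, so its nodewise regressions are exactly the homoscedastic varying coefficient models used in [1]. Since $\Delta$ is constant, the lower bounds also hold if $\delta$ is replaced by any $L^r(\Pi^{\mathrm I})$ norm of $\Delta$.

The rate can be understood informally as follows. Cancellation among the signs keeps (6) positive definite for $b$ as large as a multiple of $1/K$, which gives $\varepsilon\asymp s/K$. The block $S\times R$ is undetectable when $\varepsilon$ is a small multiple of $K(\ell+\sqrt{s\ell})/n$. Equating these quantities gives $\rho_n$.

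The smallest example, $s_0=K=1$, is already instructive. There the pooled covariance of $X^{\mathrm I}$ is diagonal, so the unadjusted coefficient for the pair $(1,2)$ is zero. The adjusted coefficient is $-\varepsilon/(2+\varepsilon)$ at every $w$. The identity in Section 2.3 of [1], which equates the unadjusted coefficient with the average adjusted coefficient, therefore needs additional conditions.

## 6 Discussion

For Gaussian networks that are well conditioned on the covariate cube, neither a small number of covariates nor sparse covariate effects is needed for adjusted testing. The main obstacle is the degree of the two nodes being tested.

Several questions remain. Our bounds do not match when $s^2/n\gg\rho_n$, where the ideal candidate regression would have more columns than there are subjects. We also do not claim a sharp rate for $q\ll n/\sqrt s$. The tests require bounds on $s$ and $M$ and use conservative thresholds, so a practical calibration would need further work. Finally, the argument does not cover the Ising or non-negative Gaussian models of [1], whose parameters obey different constraints.

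## Appendix

## A Neighborhood Selection Estimator

Since $\delta\le2M$, a sufficiently large constant separation leaves no alternatives. In proving the upper bounds, we may therefore assume that the stated rate is below a small constant. In particular, $n$ is large and $\ell\le n$. Until the last step of Appendix A.3, we condition on the covariates of both groups.

### A.1 Approximation of the Regression Function

The vector $Z_{i,S}$ is Gaussian, with at most $4s$ coordinates, bounded coordinate means, and covariance at most $MI$. By chi-squared tail bounds, there is $C_1\ge1$ such that the event
$$
\mathcal E=\left\{\max_i\|Z_{i,S}\|_2^2\le C_1(s+\ell),\quad \sum_i\|Z_{i,S}\|_2^2\le C_1ns\right\}
$$
has probability at least $1-Ce^{-5\ell}$. Take $c_1=1/(15C_1)$ and assume $\bar\rho_n\le c_1$. Because $s(s+\ell)/n\le s^2/n+\rho_n^2\le\bar\rho_n$, our choice of $K$ satisfies
$$
K\ge s,\qquad \frac{C_1K(s+\ell)}n\le\frac1{15},\qquad \frac sK+\frac{K(\ell+\sqrt{s\ell})}n\le C\bar\rho_n. \tag{7}
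$$

A list of products can be encoded by a word of length at most $(4M^2+1)K$ in $q+2$ symbols. There are at most $(p+1)^{4s}$ sets $S'$. Hence there are at most $e^{CK\ell}$ candidates.

We use the little Grothendieck theorem in Pietsch's factorized form (see [16]). It states that every real matrix $U$ can be written as $U=T\Lambda$, where $\Lambda$ is nonnegative and diagonal, $\operatorname{tr}(\Lambda^2)=1$, and
$$
\|T\|_{\mathrm{op}}\le\sqrt{\pi/2}\,\max_{\|y\|_\infty\le1}\|Uy\|_2.
$$

**Lemma 1.** *On $\mathcal E$, some admissible candidate satisfies $\|(I-P_J)\mu\|_2^2\le Cns/K$.*

*Proof.* We use Maurey's sampling argument [17]. Write $u(w)=U\phi(w)$, where $U$ has columns $u_0,\ldots,u_q$. By convexity and symmetry, $\|Uy\|_2\le2M$ whenever $\|y\|_\infty\le1$. The factorization gives probabilities $\pi_r=\Lambda_{rr}^2$ such that $u_r=0$ if $\pi_r=0$, and
$$
\sum_{r:\pi_r>0}\frac{u_ru_r^\top}{\pi_r}\preceq TT^\top\preceq CI. \tag{8}
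$$

Write $\tau(w)=\tau_0+\sum_{r\ge1}\tau_rw_r$, and let $\varrho=\sum_{r\ge1}|\tau_r|/\tau_0$. By (A1), $\tau_0(1-\varrho)=\min_w\tau(w)\ge M^{-1}$ and $\tau_0\le M$. Thus $1-\varrho\ge M^{-2}$.

Make the following independent draws. Draw $r_0$ from $(\pi_r)$, and draw an integer $j\ge0$ with probability $(1-\varrho)\varrho^j$. Then draw $r_1,\ldots,r_j$ from $\{1,\ldots,q\}$ with probabilities proportional to $|\tau_r|$. Define
$$
\psi=\prod_{l=0}^j\phi_{r_l},\qquad v=\frac{u_{r_0}}{\pi_{r_0}\tau_0(1-\varrho)}\prod_{l=1}^j\{-\operatorname{sign}(\tau_{r_l})\}.
$$
Writing $\mathbb E_*$ for expectation over these draws,
$$
\mathbb E_*[\psi(w)v]=\frac{u(w)}{\tau_0}\sum_{j\ge0}\left(-\frac{\sum_{r\ge1}\tau_rw_r}{\tau_0}\right)^j=\frac{u(w)}{\tau(w)}.
$$
Also $|\psi|\le1$, the vector $v$ is supported on $S$, and $\mathbb E_*[vv^\top]\preceq CI$ by (8).

Take $K$ independent copies $(\psi_l,v_l)$. Let $\mathcal V$ be the resulting design matrix with $S'=S$, and let $\beta$ stack the vectors $v_{l,S}/K$. On $\mathcal E$,
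$$
\mathbb E_*\|\mu-\mathcal V\beta\|_2^2\le\frac CK\sum_i\|Z_{i,S}\|_2^2\le\frac{Cns}K,\qquad \mathbb E_*\|\beta\|_2^2\le\frac{Cs}K .
$$
The expected total number of factors is $K/(1-\varrho)\le M^2K$. By Markov's inequality, some realization keeps all three quantities within four times these bounds. It defines a candidate $J$.

By the definition of $P_J$, we have $\|(I-P_J)\mathcal V\|_{\mathrm{op}}\le\sqrt n$. Therefore
$$
\|(I-P_J)\mu\|_2\le\|\mu-\mathcal V\beta\|_2+\sqrt n\|\beta\|_2\le C\sqrt{ns/K}.
$$
Finally, $P_J\preceq\mathcal V\mathcal V^\top/n$. By (7), $(P_J)_{ii}\le K\|Z_{i,S}\|_2^2/n\le1/15$, so $J$ is admissible. ∎

### A.2 Estimation of Weighted Variances

**Lemma 2.** *For admissible $J$ and $h\in[1,2]^n$, the matrix $Q=Q_J(h)$ is well defined and has diagonal $h$. It satisfies*
$$
0\preceq Q\preceq\tfrac52(I-P_J),\qquad \|Q-\operatorname{diag}(h)\|_F\le10\sqrt{Ks}.
$$

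*Proof.* Drop the subscript $J$. The absolute entries in row $i$ of $I-N\circ N$ sum to
$$
(2P_{ii}-P_{ii}^2)+(P_{ii}-P_{ii}^2)\le1/5.
$$
The Neumann series shows that $\tilde h=(N\circ N)^{-1}h$ exists and that $\|\tilde h-h\|_\infty\le1/2$. Thus $\tilde h\in[1/2,5/2]^n$, which gives the semidefinite bounds. Also $Q_{ii}=\sum_jN_{ij}^2\tilde h_j=h_i$.

It follows that $Q-\operatorname{diag}(h)$ is the off-diagonal part of
$$
Q-\operatorname{diag}(\tilde h)=-P\operatorname{diag}(\tilde h)-N\operatorname{diag}(\tilde h)P.
$$
This matrix has Frobenius norm at most $5\|P\|_F\le10\sqrt{Ks}$. ∎

**Lemma 3.** *For each $h\in[1,2]^n$ that depends only on the covariates, $|\hat V(h)-V(h)|\le C\bar\rho_n$ with probability at least $1-Ce^{-5\ell}$.*

*Proof.* Condition also on $Z_1,\ldots,Z_n$, and suppose that $\mathcal E$ holds. The matrices $Q=Q_J(h)$ are now fixed. The entries of $\mathbf e$ are independent centered Gaussians with variances $1/\tau(W_i)\le M$. We have
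$$
\mathbf Y^\top Q\mathbf Y-\sum_ih_i\mathbf e_i^2=\mu^\top Q\mu+2\mu^\top Q\mathbf e+\mathbf e^\top\{Q-\operatorname{diag}(h)\}\mathbf e. \tag{9}
$$
The variable $\mu^\top Q\mathbf e$ is Gaussian with variance at most $\frac52M\mu^\top Q\mu$. The matrix in the last term has zero diagonal and operator norm at most $5/2$. The Gaussian tail bound and the Hanson–Wright inequality [18, Theorem 6.2.1] give, with probability at least $1-4e^{-x}$,
$$
|2\mu^\top Q\mathbf e|\le\mu^\top Q\mu+Cx,\qquad
\left|\mathbf e^\top\{Q-\operatorname{diag}(h)\}\mathbf e\right|\le C(\sqrt{Ksx}+x).
$$

Take $x=CK\ell$, large enough that these bounds hold for all admissible candidates with probability at least $1-4e^{-5\ell}$. By (7), the quantity in (9) then lies between $-Cn\bar\rho_n$ and $2\mu^\top Q\mu+Cn\bar\rho_n$ for every such candidate. By Lemmas 1 and 2, one of them has $\mu^\top Q\mu\le Cn\bar\rho_n$. Hence
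$$
\left|\hat V(h)-n^{-1}\sum_ih_i\mathbf e_i^2\right|\le C\bar\rho_n.
$$
By Bernstein's inequality, the last average is within $C\sqrt{\ell/n}\le C\bar\rho_n$ of $V(h)$ with probability at least $1-2e^{-5\ell}$. ∎

### A.3 Proof of Theorem 1

Let $G=n^{-1}\sum_i\omega_i\phi(W_i)\phi(W_i)^\top/\tau(W_i)$. By Lemma 3 and a union bound, every entry of $\hat G-G$ is at most $C\bar\rho_n$ in absolute value, with probability at least $1-Ce^{-2\ell}$.

If $\hat G$ is replaced by $G$, the maximum in (4) is exactly $A_t(\omega)$. Indeed, $2y-y^2/\tau\le\tau$ with equality at $y=\tau$, and the coefficient vector of $\tau$ is feasible by (1). Consequently,
$$
|\hat A_t(\omega)-A_t(\omega)|\le M^2\max_{r,r'}|\hat G_{rr'}-G_{rr'}|\le C\bar\rho_n.
$$
A union bound over the $4(q+2)$ averages used in (2) gives $|\hat\delta-\delta_n|\le C\bar\rho_n$ with probability at least $1-C/n$.

We now account for the randomness of the covariates. Let $H=\mathbb E[\phi(W^{\mathrm I})\phi(W^{\mathrm I})^\top]$, so that $\delta=\|H(\alpha^{\mathrm I}_{1,2}-\alpha^{\mathrm{II}}_{1,2})\|_\infty$. By (A3), the weights $\gamma^*_i=(d\Pi^{\mathrm I}/d\Pi^{\mathrm{II}})(W_i^{\mathrm{II}})$ are feasible in the balancing program.

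By Hoeffding's inequality, $\hat H^{\mathrm I}(\mathbf 1)$ and $\hat H^{\mathrm{II}}(\gamma^*)$ are entrywise within $C\sqrt{\ell/n}$ of $H$ with probability at least $1-C/n$. By optimality, the same holds for $\hat H^{\mathrm{II}}(\gamma^{\mathrm{II}})$ with a larger constant. Since $\|\alpha^g_{1,2}\|_1\le M$,
$$
|\delta_n-\delta|\le C\sqrt{\ell/n}. \tag{10}
$$
Thus $|\hat\delta-\delta|\le C_2\bar\rho_n$ with probability at least $1-C/n$, for a constant $C_2$. The test that rejects when $\hat\delta>C_2\bar\rho_n$ has the required risk at separation $3C_2\bar\rho_n$. ∎

## B Score Matching Estimator

*Proof of Theorem 3(a).* We use the familiar slow-rate argument for $\ell_1$ constraints [19]. Define $\Gamma^*$ by
$$
\Gamma^*\phi(w)=\left(-t^\top\theta(w),\ t^\top\Omega(w)\right)^\top .
$$
It has at most $2s+3$ nonzero rows. By (1), each has $\ell_1$ norm at most $2M$, so $\Gamma^*$ is feasible in (5).

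Condition on the covariates, and let $z_i=\bar X_i^\top\Gamma^*\phi(W_i)=t^\top\{\Omega(W_i)X_i-\theta(W_i)\}$. Then $z_i\sim N(0,\tau(W_i))$ and $\mathbb E[z_i\bar X_i]=\bar t$. We have
$$
L(\Gamma^*)-A_t(\omega)=\frac1n\sum_i\omega_i\{\tau(W_i)-z_i^2\},\qquad
\nabla L(\Gamma^*)=\frac2n\sum_i\omega_i(\bar t-z_i\bar X_i)\phi(W_i)^\top .
$$
Every entry of these expressions is an average of independent centered variables with bounded sub-exponential norms. By Bernstein's inequality, all are at most $C\sqrt{\ell/n}$ in absolute value with probability at least $1-Ce^{-2\ell}$. By concavity,
$$
L(\Gamma^*)\le\tilde A_t(\omega)\le L(\Gamma^*)+20Ms\max_{j,r}|\nabla L(\Gamma^*)_{jr}|.
$$
Hence $|\tilde A_t(\omega)-A_t(\omega)|\le Cs\sqrt{\ell/n}$. The conclusion follows from (2) and (10) as in Appendix A.3. ∎

## C Lower Bounds

### C.1 Correlation between Likelihood Ratios

We use the construction of Section 5, with parameters satisfying
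$$
s\le K\le q,\qquad K^2\lambda_0\le n,\qquad \lambda=nb^2=\zeta\lambda_0. \tag{11}
$$
Here $\zeta\in(0,1)$ is a small constant, and $K$ and $\lambda_0$ are chosen below. The constants $C$ do not depend on $\zeta$.

An $s_0\times K$ matrix of independent signs with $s_0\le K$ has operator norm at most $C_0\sqrt K$ with probability at least $0.99$, for an absolute constant $C_0$ [18, Theorem 4.4.5]. Call $B$ *regular* if $\|B\|_{\mathrm{op}}\le C_0b\sqrt K$. For regular $B$ and small $\zeta$,
$$
\max_{w\in\mathcal W}\|Bw\|_2\le C_0bK\le C_0\sqrt\zeta\le\tfrac14,\qquad \varepsilon=\mathbb E\|BW\|_2^2\le\tfrac1{16}.
$$
The eigenvalues of (6) then lie in $[1/2,2]$, and (A1)–(A3) hold. Let $\mathbb P_1$ be the mixture obtained by conditioning $B$ to be regular.

Put $\nu=\sqrt{s_0}Kb^2$. Since $Kb\le1$,
$$
\nu\le\sqrt{s\lambda/n},\qquad \nu\le\varepsilon\le s\sqrt{\lambda/n}. \tag{12}
$$
Let $L_B$ be the likelihood ratio for one subject of group I. For two matrices $B$ and $B'$ with supports $S\times R$ and $S'\times R'$, define
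$$
\chi=\mathbb E_0[L_BL_{B'}]-1,\qquad m=|S\cap S'|,\qquad k=|R\cap R'|,\qquad \sigma=\operatorname{tr}(B^\top B')/b^2.
$$

**Lemma 4.** *If $B$ and $B'$ are regular, then*
$$
n|\chi|\le C\left\{\lambda|\sigma|+\lambda(km\nu+k\varepsilon+m)+n\nu^4\right\}.
$$

*Proof.* Let $a=BW$, $\xi=\varepsilon-\|a\|_2^2$, $v=\xi/(1+\xi)$ and $\tilde a=a(1-v)$. Primes denote the same quantities for $B'$. Note that $|\xi|\le1/16$ and $\mathbb E\xi=0$.

Completing the square shows that, given $W$, the variable $Y=t^\top X$ has precision $1+\xi$. Given also $Y$, the nodes $j\ge3$ are independent $N(a_jY,1)$ variables, and $t_\perp^\top X$ is an independent standard normal. Integrating first over these nodes and then over $Y$ gives
$$
\mathbb E_0[L_BL_{B'}\mid W]=\left\{\frac{(1+\xi)(1+\xi')}{1+\xi+\xi'-2\langle a,a'\rangle}\right\}^{1/2}=(1-z)^{-1/2},\qquad z=vv'+2\langle\tilde a,\tilde a'\rangle .
$$
As $|z|\le1/4$, Taylor's theorem yields
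$$
|\chi|\le\tfrac12|\mathbb Ez|+\mathbb Ez^2. \tag{13}
$$

For a function $f$ on $\{-1,1\}^q$, let $\partial_rf(w)=\{f(w)-f(w^{(r)})\}/2$, where $w^{(r)}$ has coordinate $r$ reversed. Fourier expansion and the Cauchy–Schwarz inequality give
$$
|\operatorname{Cov}(f,f')|\le\sum_r\|\partial_rf\|_{L^2}\|\partial_rf'\|_{L^2}. \tag{14}
$$
We also use Bonami's inequality, by which $\|f\|_{L^4}\le3\|f\|_{L^2}$ for polynomials of degree at most two [20, Chapter 9].

Since $\xi=-\sum_{r\ne r'}(B^\top B)_{rr'}W_rW_{r'}$, regularity implies
$$
\|\xi\|_{L^4}\le C\|B\|_{\mathrm{op}}\|B\|_F\le C\nu,\qquad
\|\partial_r\xi\|_{L^4}\le C\|B\|_{\mathrm{op}}\|Be_r\|_2\le C\nu/\sqrt K.
$$
The same bounds hold for $v$, a Lipschitz function of $\xi$ that vanishes at zero. Moreover, $|\mathbb Ev|=\mathbb E[\xi^2/(1+\xi)]\le C\nu^2$. Only $r\in R\cap R'$ contributes to (14), and $\nu^2/K=\varepsilon b^2$. Thus
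$$
|\mathbb E[vv']|\le C(\nu^4+k\varepsilon b^2). \tag{15}
$$

Next, $|\partial_ra_j|\le b$ and $\|a_j\|_{L^4}\le Cb\sqrt K$. The product rule for differences gives
$$
\|\partial_r(a_jv)\|_{L^2}\le b\|v\|_{L^2}+\|a_j\|_{L^4}\|\partial_rv\|_{L^4}\le Cb\nu,
$$
and hence $\|\partial_r\tilde a_j\|_{L^2}\le Cb$. The functions $a_j$, $a_jv$ and $\tilde a_j$ are odd, so they have mean zero. Therefore
$$
\mathbb E[\tilde a_j\tilde a'_j]-\mathbb E[a_ja'_j]=-\operatorname{Cov}(a_jv,\tilde a'_j)-\operatorname{Cov}(a_j,a'_jv').
$$
We apply (14) and sum over $j\in S\cap S'$. Since $\mathbb E\langle a,a'\rangle=b^2\sigma$,
$$
|\mathbb E\langle\tilde a,\tilde a'\rangle|\le b^2|\sigma|+Ckmb^2\nu. \tag{16}
$$

Finally, only the $m$ common rows contribute to $B^\top B'$, so $\|B^\top B'\|_F^2\le CmK^2b^4\le Cmb^2$. Using $b^2|\sigma|\le\varepsilon\le1$,
$$
\mathbb Ez^2\le C\left\{\nu^4+\mathbb E\langle a,a'\rangle^2\right\}
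\le C\left\{\nu^4+b^4\sigma^2+2\|B^\top B'\|_F^2\right\}
\le C(\nu^4+b^2|\sigma|+mb^2). \tag{17}
$$
Substituting (15)–(17) in (13) proves the lemma. ∎

Below, $B$ and $B'$ are independent draws. Once Lemma 4 has been applied, removing the conditioning on regularity from a nonnegative expectation costs a factor of at most $0.99^{-2}<1.03$. Without that conditioning, $k$ and $m$ are independent. Given both, $\sigma$ is a sum of $km$ independent signs. Hoeffding's comparison of sampling with and without replacement [21, Theorem 4] gives, for $y\ge0$ and $p\ge s^2$,
$$
\mathbb Ee^{yk}\le\exp\left\{\frac{K^2}q(e^y-1)\right\},\qquad \mathbb Ee^{ym}\le\exp\left\{\frac{s^2}p(e^y-1)\right\}. \tag{18}
$$
The second bound uses $s_0^2/(p-2)\le s^2/p$.

### C.2 Proof of Theorem 2

In part (a), we may assume $\rho_n\le1$. Otherwise, we replace $s$ by the largest integer for which this holds. For large $n$ that integer is at least two, and the corresponding $\rho_n$ is at least $1/2$. Choose
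$$
\begin{aligned}
&\text{(a)}\quad\lambda_0=(\ell+\sqrt{s\ell})/s,&&K=\lfloor\sqrt{n/\lambda_0}\rfloor=\lfloor s/\rho_n\rfloor;\\
&\text{(b)}\quad\lambda_0=s^{-1/2},&&K=\lfloor\min(\sqrt{qs},\ s^{1/4}\sqrt n)\rfloor.
\end{aligned}
$$
Both choices satisfy (11). In both, $\delta=s_0K\zeta\lambda_0/(2n)$ is at least $\zeta/8$ times the claimed rate. It remains to show that $\mathbb P_0$ and $\mathbb P_1$ cannot be distinguished.

In each case, (12) gives $\nu\le s^{-1/2}\le\min(1,\lambda_0)$. It also gives $n\nu^4\le\zeta^2(s\lambda_0)^2/n\le4\zeta^2$, where in (a) we use $\ell^2\le n$ and $s\ell\le n$. Furthermore,
$$
\mathbb E\left[e^{C\lambda|\sigma|}\mid k,m\right]\le2^m\cosh(C\lambda)^{km},\qquad \cosh(x)\le e^{\min(x,x^2)}\quad(x\ge0).
$$
Let $\bar L=d\mathbb P_1/d\mathbb P_0$. By Lemma 4,
$$
\mathbb E_0\bar L^2=\mathbb E(1+\chi)^n\le1.03\,\mathbb E\exp\left\{ky_m+m(\log2+C\zeta\lambda_0)+C\zeta\right\}, \tag{19}
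$$
where $y_m=C\zeta\{m\min(\lambda_0,\lambda_0^2)+\lambda_0\varepsilon\}$.

We claim that, for small $\zeta$,
$$
(K^2/q)\,y_me^{y_m}\le C\zeta(m+1). \tag{20}
$$
In case (a), $s\min(\lambda_0,\lambda_0^2)\le4\ell$ and $\lambda_0\le2\ell$. Thus $y_m\le C\zeta\ell\le\kappa\ell/2$. Also $y_m\le C\zeta\lambda_0(m+1)$ and $K^2\lambda_0/q\le n/q\le e^{-\kappa\ell}$, which proves (20).

In case (b), (12) gives $\sqrt s\,\varepsilon\le s^{5/4}/\sqrt n\le1$. Thus $y_m\le C\zeta(m+1)/s\le C\zeta$. Since $K^2/q\le s$, (20) follows again.

We now apply (18) to (19), first for $k$ and then for $m$. Using $e^y-1\le ye^y$ and (20),
$$
\mathbb E_0\bar L^2\le1.03\exp\left[C\zeta+\frac{s^2}p\left\{2e^{C\zeta(1+\lambda_0)}-1\right\}\right].
$$
In case (a), the second term in the exponent is at most $Ce^{-\kappa\ell/2}$ for small $\zeta$, and this tends to zero with $n$. In case (b), it is at most $1/2+C\zeta$. We can therefore fix $\zeta$ so that $\mathbb E_0\bar L^2\le2$, taking $n\ge n_0(\kappa)$ in case (a).

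The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is then at most $1/2$. Every test has risk at least $1/2$ at separation $\varepsilon/2$. ∎

### C.3 Proof of Theorem 3(b)

Take $\lambda_0=\ell^2/D\in[1,\ell]$ and $K=\lfloor\sqrt{n/\lambda_0}\rfloor$. Then (11) holds, and
$$
\delta\ge\frac{\zeta s\ell}{8\sqrt{nD}},\qquad n\nu^4\le\zeta^2,\qquad \frac{K^2}q\le e^{-\kappa\ell}.
$$

Expand $\prod_i[1+\{L_B(W_i,X_i)-1\}]$ over subsets of subjects. Terms indexed by different subsets are orthogonal under $\mathbb P_0$. Terms involving more than $D$ subjects are orthogonal to every statistic of order $D$. The projection $\bar L_D$ of $\bar L$ onto these statistics therefore satisfies
$$
\mathbb E_0\bar L_D^2=\mathbb E\sum_{j\le D}\binom nj\chi^j\le\mathbb E\sum_{j\le D}\frac{(n|\chi|)^j}{j!}.
$$

Since $j!\le D^j$ for $j\le D$, we have, for $x,x'\ge0$,
$$
\sum_{j\le D}\frac{(x+x')^j}{j!}\le e^{x'}\sum_{j\le D}\frac{(Dx)^j}{(j!)^2}\le e^{x'+2\sqrt{Dx}}.
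$$
By Lemma 4 and $|\sigma|\le km$, we may apply this with $x=C\lambda km$ and $x'=C\lambda(k+m)+C\zeta$. As $2\sqrt{km}\le k+m$,
$$
\mathbb E_0\bar L_D^2\le1.03\,e^{C\zeta}\,\mathbb Ee^{y(k+m)},\qquad y=\sqrt{CD\lambda}+C\lambda\le C\sqrt\zeta\,\ell.
$$

For small $\zeta$, we have $y\le\kappa\ell/2$. By (18) and (R), the right side is at most $1.03\exp(C\zeta+2e^{-\kappa\ell/2})$. This is at most $5/4$ for small $\zeta$ and large $n$. For every $F$ of order $D$, the Cauchy–Schwarz inequality now gives
$$
|\mathbb E_1F-\mathbb E_0F|=\left|\mathbb E_0\left[(\bar L_D-1)(F-\mathbb E_0F)\right]\right|\le\tfrac12\operatorname{Var}_0(F)^{1/2}.\qquad∎
$$
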